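# Lower Bounds for Recovering a Greedy Census Partition from a Survey Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a survey can reproduce the partition that a greedy tree would produce on the whole finite population. The consistency theorem of Zou, Matabuena and Kosorok for survey distributional random forests assumes that it can. We consider balanced trees with the maximum mean discrepancy (MMD) split criterion and covariates with a density bounded above and below. The design omits each unit with probability bounded away from zero and has bounded variance inflation. The conditional outcome laws are tight and, given the sampling frame, share a fully supported component.

Call a cut *weak* if the signal across its cell is at most a constant times the noise in the cell mean. We prove that no estimator locates a weak cut with vanishing relative error, even if it knows the super-population law and the entire frame. For cells comparable to a deterministic box with diverging expected count, the success probability tends to zero. For cells of arbitrary shape and at least polylogarithmic size, it tends to zero on average over any $\log\log N$ consecutive depths. Neither result assumes smoothness.

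For Lipschitz laws in dimension $p$, it follows that shape-regular leaves of diameter $k_N$ are recoverable only if $Nk_N^{p+2}\to\infty$. This condition is sharp. For affine laws without ties, uniform covariates, $p\ge2$ and Poisson sampling, the optimal relative error has exact order $(Nk_N^{p+2})^{-1/3}$ whenever this tends to zero, and the survey tree attains it.

## 1. Introduction

This paper concerns the *census partition*, obtained by running a greedy tree on every unit of a finite population. Like a total or a quantile, it is a finite-population parameter. It is therefore a natural reference point for a design-based theory of trees, provided that a sample can estimate it.

**A motivating assumption.** Zou, Matabuena and Kosorok (2025), henceforth ZMK, prove consistency of their survey distributional random forest (SDRF) by comparing its leaf $L^*(x)$ with the census leaf $L(x)$. Their conditions (A1) and (B1) make $L(x)$ roughly a cube of side $k_N$, where $k_N\to0$ and $Nk_N^p\to\infty$. Their condition (B2) requires $L^*(x)\triangle L(x)$ to have probability $o_p(k_N^p)$. They identify (B2) as their least tractable condition and support it with a theorem about splits at a fixed depth. We determine how deep (B2) can hold, for their algorithm or any other.

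**What the sample leaves out.** A greedy threshold maximizes a rough function of the outcomes, and unsampled units contribute to that function at every scale. Two obstacles stand between this observation and a lower bound. An estimator may aim at a place where the observed data already form a sharp peak. Moreover, the cell being cut depends on the missing outcomes through all earlier cuts.

**A local view.** We bypass the history of the tree by treating all possible cells at once. Around every location, most scales carry only bounded noise. At each such scale, the unsampled units have a fixed positive chance of making a neighbouring threshold better than the guessed one. Over many scales this happens with probability close to one.

**Contributions.** Under the assumptions of Section 2, we prove the following.

- *A lower bound for every estimator.* Weak cuts in cells of a prescribed scale cannot be located (Theorem 2). The bound holds for each individual law, even when that law is known.
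- *Cells of arbitrary shape.* The scale restriction can be dropped for cells of volume at least $(\log N)^{p+2}/N$, after averaging over $\log\log N$ depths (Theorem 3).
- *The range of (B2).* For Lipschitz laws and shape-regular leaves, (B2) forces leaves wider than the minimax bandwidth $N^{-1/(p+2)}$ by a diverging factor (Corollary 4). In an affine model with $p\ge2$ and Poisson sampling, this is also sufficient, and we find the optimal error rate (Theorem 5).

**Related work.** Toth and Eltinge (2011) and McConville and Toth (2019) prove consistency for survey trees. Dagdoug, Goga and Haziza (2023) distinguish population-based from sample-based partitions. The MMD criterion is due to Ćevid et al. (2022).

The closest results on split locations concern a fixed depth. Bühlmann and Yu (2002) and Banerjee and McKeague (2007) obtain cube-root limits for one split, building on Kim and Pollard (1990). Scornet, Biau and Vert (2015) show that finitely many empirical cuts approach their population counterparts. For deep trees, Wager and Walther (2015) control leaf averages uniformly. Xu, Cai and Tan (2026) show, under structural conditions, that stopping at the noise level selects the optimal bandwidth up to logarithms. Eaton et al. (2026) bound the disagreement between the predictions of independently trained trees. To our knowledge, no earlier work bounds the accuracy with which an arbitrary estimator can recover a census partition.

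The roughness argument is inspired by the noise sensitivity of Brownian local extrema (Tsirelson, 2004) and by work on square-root boundaries for Brownian paths (Davis, 1983). The upper bound in Theorem 5 iterates the standard cube-root argument.

**Outline.** Section 2 gives the setting and Section 3 the results. Sections 4 and 5 discuss their implications and limits. The proofs are in the Supplementary Material.

## 2. Set-up and Background

The units $(X_i,Y_i,Z_i)$, $i\in[N]$, are i.i.d., with covariates $X_i\in[0,1]^p$, outcome $Y_i\in\mathcal Y$ and design information $Z_i$. Probabilities refer jointly to the population, the design and any algorithmic randomness.

Boxes are half-open and axis-parallel. A box $B$ has volume $|B|$ and side lengths $\ell_j(B)$, and contains $N_B$ population units. A *$j$-slab* of $B$ is a sub-box obtained by shortening only its $j$th side.

### 2.1 Survey Design

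Let $\xi_i$ be the inclusion indicators and $\pi_i=P(\xi_i=1\mid X^N,Z^N)$. Fix $\kappa\in(0,1/2)$.

*Assumptions on the population*

- **(P1)** $X$ has a density with values in $[\kappa,1/\kappa]$.
- **(P2)** $\mathcal Y$ is Polish, and the laws $P(Y\in\cdot\mid X=u)$, $u\in[0,1]^p$, form a tight family.
- **(P3)** $P(Y\in\cdot\mid X,Z)\ge\kappa Q$ for a probability measure $Q$ with support $\mathcal Y$.

*Assumptions on the design*

- **(D1)** $\xi^N$ is independent of $Y^N$ given $(X^N,Z^N)$.
- **(U1)** $\pi_i\le1-\kappa$ for all $i$.
- **(U2)** $\operatorname{Var}(\sum_{i\in I}\xi_i\mid X^N,Z^N)\le|I|/\kappa$ for all $I\subset[N]$.

**Remark.** (D1) is ZMK's condition. For small $\kappa$, (U2) follows from their (D2)–(D4), and also from their two-stage conditions. (P2) follows from their Lipschitz condition when MMD metrizes weak convergence. (P3) covers binary outcomes with probabilities away from 0 and 1, and Gaussian regression with a bounded mean. Conditions like (P3) and (U1) are necessary, since the census tree is known if the frame determines the outcomes or every unit is sampled.

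ZMK's main theorem evaluates at an atom of $X$, which conflicts with the upper mass bound in their (A2). We use a density, as their split theorem does.

A quantity is *observable* if it is a function of $X^N,Z^N,\xi^N$, the sampled outcomes and independent random numbers. It may depend on the true law. An observable set $\hat L$ has relative error
$$\Delta(\hat L,L)=|\hat L\triangle L|/|L|.$$

### 2.2 Kernel Mean Embeddings and Greedy Cuts

Let $\Phi:\mathcal Y\to\mathcal H$ be the feature map of a bounded continuous kernel, and suppose it is not constant. Translating and scaling $\Phi$ changes no split. We may therefore assume that $\|\Phi\|\le1$ and that $\mathcal H$ is the closed span of the differences $\Phi(y)-\Phi(y')$.

Write $\Phi_i=\Phi(Y_i)$, and let $\bar\Phi_B$ be its population average over $B$. Put $\mu(u)=E[\Phi(Y)\mid X=u]$ and $\mu(B)=E[\Phi(Y)\mid X\in B]$.

Cutting a box $A$ along coordinate $j$ at threshold $t$ gives children $B,B'$, with score
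$$M=\frac{N_BN_{B'}}{N_A^2}\,\|\bar\Phi_B-\bar\Phi_{B'}\|^2. \tag{1}$$
For the linear kernel on a bounded set of outcomes, this is the CART criterion.

Fix $\alpha\in(0,1/2)$. A threshold is *admissible* if $\alpha\le N_B/N_A\le1-\alpha$. The cut $(A,j,t)$ is *greedy* if $t$ maximizes (1) among the admissible thresholds for coordinate $j$. A *census tree* is any tree made of greedy cuts. Its rules for choosing coordinates, breaking ties and stopping are arbitrary.

**Definition 1 (Strength of a cut).**
$$\operatorname{snr}(A,j)=N|A|\,\sup\{\|\mu(S)-\mu(A)\|^2:\ S\text{ is a }j\text{-slab of }A\}.$$

This compares the squared variation along coordinate $j$ with the variance of the cell mean. If $\mu$ is Lipschitz, then $\operatorname{snr}(A,j)\le CN|A|\operatorname{diam}(A)^2$. If $X_j$ is independent of $(X_{-j},Y)$, then $\operatorname{snr}(A,j)=0$.

## 3. Theoretical Results

Throughout this section, assume (P1)–(P3), (D1), (U1) and (U2). Let $\Lambda\ge1$ be fixed and let $\delta_N\to0$ arbitrarily slowly.

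### 3.1 Weak Cuts

**Theorem 2 (Cells of a prescribed scale).** *Let $V_N$ be deterministic boxes with $N|V_N|\to\infty$, let $j\in[p]$, and let $\hat t_N$ be observable. The probability that there exists a greedy cut $(A,j,t)$ with*
$$A\subset V_N,\qquad |A|\ge|V_N|/\Lambda,\qquad \operatorname{snr}(A,j)\le\Lambda,\qquad |t-\hat t_N|\le\delta_N\ell_j(V_N)$$
*tends to zero.*

The guess thus misses the greedy thresholds of all these cells simultaneously. No information about how the tree reached its cell is needed.

A tree may also choose the shape of its cell adaptively, and among the many possible shapes some carry exceptionally large noise. The next theorem handles this by showing that a balanced path meets such cells at only a small fraction of its depths.

**Theorem 3 (Cells of arbitrary shape).** *Let $x_N$ and $d_N$ be deterministic points and depths, and put $q=\lceil\log\log N\rceil$. Let $A_d$ be the depth-$d$ cell of a census tree containing $x_N$, and $j_d$ the coordinate along which it is cut. Let $E_d$ be the event that $A_{d+1}$ exists, $N|A_{d+1}|\ge(\log N)^{p+2}$ and $\operatorname{snr}(A_d,j_d)\le\Lambda$. Then, for any observable sets $\hat L_d$,*
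$$\frac1q\sum_{d=d_N}^{d_N+q-1}P\big(E_d,\ \Delta(\hat L_d,A_{d+1})\le\delta_N\big)\longrightarrow0.$$

### 3.2 The Leaf-Agreement Condition

**Corollary 4.** *Let $k_N\to0$ and $Nk_N^p\to\infty$. Suppose that, with probability tending to one, the census leaf $L(x)$ has diameter at most $k_N$ and volume at least $ck_N^p$, for a fixed $c>0$. Suppose also that one of the following holds.*

1. *$\mu$ is Lipschitz and $Nk_N^{p+2}=O(1)$.*
2. *Some $X_j$ is independent of $(X_{-j},Y)$, and the last ancestor of $L(x)$ cut along $j$ has diameter $O_p(k_N)$.*

*Then $P\{\Delta(\hat L,L(x))\le\delta_N\}\to0$ for every observable $\hat L$.*

The shape hypothesis follows from ZMK's (A1) and (B1). Under (P1), their (B2) implies $\Delta(L^*(x),L(x))\to0$ in probability. Applying part 1 along subsequences shows that, for Lipschitz laws, these conditions together force
$$Nk_N^{p+2}\to\infty. \tag{2}$$
In the situation of part 2, they are incompatible for every $k_N$.

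### 3.3 The Optimal Rate

To show that (2) is sharp, let $X$ be uniform and suppose that
$$\mu(u)=\mu_0+\sum_{j=1}^p u_jv_j,\qquad v_j\ne0,\qquad \log_2\|v_j\|\ \text{distinct modulo }1. \tag{3}$$
The last condition excludes ties between coordinates. For example, take
$$P(Y\in\cdot\mid X=u)=Q+\sum_j\epsilon_ju_j(Q_j-Q),$$
where each $Q_j$ has an embedding different from that of $Q$. Then (3) holds for almost all positive $\epsilon_j$ with $\sum_j\epsilon_j\le1/2$.

Use Poisson sampling with $\pi_i=\pi(Z_i)\in[\kappa,1-\kappa]$. The SDRF tree uses weights $\xi_in_i^*b_i/(q_0\pi_i)$ in both the score and the balance constraint. Here $n_i^*$ are ZMK's pseudo-population multipliers, and the i.i.d. $\mathrm{Bernoulli}(q_0)$ variables $b_i$ select the splitting subsample, for a fixed $q_0\in(0,1)$.

Grow the census and SDRF trees to depth $D=D_N\ge1$, always taking the best admissible cut over all coordinates. Put
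$$h=2^{-D/p},\qquad\rho=(Nh^{p+2})^{-1/3}.$$

**Theorem 5 (Exact order of the error).** *In this setting, let $p\ge2$ and let $x$ be an independent uniform test point, known to the estimator.*

1. *If $\rho\to0$, then $\Delta(L^*(x),L(x))=O_p(\rho)$.*
2. *If $\rho\to0$ or $\rho\asymp1$, then $P\{\Delta(\hat L,L(x))\le\delta_N\rho\}\to0$ for every observable $\hat L$.*

The leaves here have diameter of order $h$. Hence SDRF recovers the census leaf at the optimal rate up to the scale $N^{-1/(p+2)}$, and at that scale no estimator recovers it. The proof also shows that deeper cells have diameter $O_p(N^{-1/(p+2)})$. Their cuts are therefore weak, and Theorem 3 applies to them.

## 4. Practical Considerations

**Resampling.** Averaged multipliers, additional trees, calibrated weights and imputed outcomes are all observable. None of them escapes the lower bounds.

**Leaf size.** Condition (2) requires many more than $N^{2/(p+2)}$ units per leaf. Shape-regular leaves with about $\sqrt N$ units violate it when $p\le2$.

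**Rates and intervals.** ZMK bound the smoothing bias by $O(k_N)$, while the stochastic error has order $(Nk_N^p)^{-1/2}$. Under (2), the bias bound dominates. An argument based on (B2) and this bound can therefore approach the Lipschitz minimax rate (Stone, 1980) but cannot reach it. Nor can it provide the undersmoothing used for confidence intervals.

## 5. Discussion

Our results concern recovery of the partition. They do not imply that SDRF is inconsistent, since two different small leaves can estimate the same conditional law. They show that, in our setting, an analysis of greedy survey forests at the optimal bandwidth cannot rest on agreement with the census leaf.

Three questions remain open here. The first is whether Theorem 3 holds at each individual depth. The second is what happens when the unsampled fraction tends to zero or the balance constraint is removed. The third is the optimal rate beyond the affine model and for $p=1$, which Theorem 5 does not cover.

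## Supplementary Material

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $p,\alpha,\kappa$. They may change from line to line.

### S1. Preliminaries

For a Hilbert-valued function $\psi$ of one unit's variables, write
$$\nu_\psi(B)=\sum_{i=1}^N\{\psi_i1(X_i\in B)-E[\psi_i1(X_i\in B)]\}.$$

**Lemma S1.** *If $E[\|\psi\|^2\mid X]\le\tau$, then for every box $B_0$,*
$$E\sup_{B\subset B_0}\|\nu_\psi(B)\|^2\le C\tau N|B_0|.$$

*Proof.* Symmetrize, and use inclusion–exclusion to reduce to lower orthants intersected with $B_0$. Given the data, the signed sums form a $p$-parameter martingale with independent increments. Doob's inequality, applied once in each coordinate (Cairoli, 1970), bounds their expected squared supremum by $4^p\sum_i\|\psi_i\|^21(X_i\in B_0)$. Take expectations. ∎

We use two standard inequalities.

First, consider a countable class of real functions with $Eg^2\le\sigma^2$ and $|g|\le b$, and put $T=\sup_g|N^{-1/2}\sum_i(g_i-Eg)|$. Talagrand's inequality (Bousquet, 2002) gives
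$$P\{T>2ET+C\sigma\sqrt z+Cbz/\sqrt N\}\le e^{-z},\qquad z>0. \tag{S1}$$
All our suprema reduce to countable ones.

Second, the Vapnik–Chervonenkis relative deviation bounds (Boucheron, Bousquet and Lugosi, 2005, Section 5.1) imply that, with probability tending to one, all boxes satisfy
$$|N_B-NP(X\in B)|\le C\{\sqrt{NP(X\in B)\log N}+\log N\}. \tag{S2}$$

**Lemma S2.** *Given an observable set $\hat L$ and small $\delta$, there is an observable box $\tilde L$ with the following property. If a box $B$ satisfies $\Delta(\hat L,B)\le\delta$, then for every $j$ the endpoints of the $j$th sides of $\tilde L$ and $B$ differ by at most $C\delta\ell_j(B)$.*

*Proof.* Enumerate the rational boxes and take the first with $\Delta(\hat L,\tilde L)\le2\delta$. One exists whenever $B$ does. Then $|\tilde L\cap B|\ge(1-C\delta)\max(|\tilde L|,|B|)$. Volume ratios are products of side ratios, so each pair of corresponding sides overlaps in a fraction at least $1-C\delta$ of both. ∎

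### S2. Noise in a Window

Fix a box $V$, called a window, and put $n=N|V|$. Define
$$\mathbb G(B)=(G^0(B),G(B))=n^{-1/2}\nu_{(1,\Phi)}(B)\in\mathbb R\times\mathcal H.$$
For every $\theta\in\mathcal H$,
$$n^{-1/2}\sum_{X_i\in B}(\Phi_i-\theta)=G(B)-\theta G^0(B)+\sqrt n\,\frac{P(X\in B)}{|V|}\,(\mu(B)-\theta). \tag{S3}$$

Let $\Pi_m$ project onto the first $m$ vectors of an orthonormal basis $(e_l)$ of $\mathcal H$, with $\Pi_m=I$ once the basis is exhausted. By (P2) and continuity of $\Phi$, there are positive numbers $\tau_m\to0$ such that
$$E[\|(I-\Pi_m)\Phi\|^2\mid X]\le\tau_m.$$

Define the strips $V^k_{j,t}=\{u\in V:|u_j-t|\le2\cdot4^{-k}\ell_j(V)\}$ and three statistics:
$$\mathcal M(V)=\sup_{B\subset V}\|\mathbb G(B)\|^2,\qquad
\mathcal T_m(V)=\tau_m^{-1}\sup_{B\subset V}\|(I-\Pi_m)G(B)\|^2,$$
$$\mathcal E_K(V)=\sup_{j,t}\frac1K\sum_{k=1}^K4^k\sup_{B\subset V^k_{j,t}}\|\mathbb G(B)\|^2.$$
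Here $t$ ranges over the $j$th side of $V$.

A *chain* is a sequence of windows with $|V_{i+r}|\le C_1(1-\alpha)^r|V_i|$ for all $i$ and $r\ge0$. The constant $C_1$ depends only on $p,\alpha,\kappa$.

**Lemma S3.** *Let $\mathcal S$ be any of the three statistics. The constants $C$ below do not depend on $K$ or $m$.*

*(a) $E\mathcal S(V)\le C$ when $N|V|$ is sufficiently large, depending on $K$ and $m$.*

*(b) Let $z\ge1$. For a deterministic chain of length at most $q$ whose windows satisfy $N|V_i|\ge C_{K,m}zq$,*
$$P\Big\{\sum_i\mathcal S(V_i)>Czq\Big\}\le e^{-zq}.$$

*Proof.* We first record a variance bound. Suppose that $E[\|\psi\|^2\mid X]\le2$, and consider
$$g=\sum_l\lambda_l\langle a_l,\psi\rangle\frac{1_{B_l}(X)}{\sqrt{\upsilon_l}},\qquad \sum_l\lambda_l^2\le1,\quad\|a_l\|\le1,\quad|B_l|\le6\upsilon_l.$$
If at most $\gamma$ of the numbers $\upsilon_l$ lie in any interval $[\upsilon,2\upsilon]$, then
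$$Eg^2\le C\sum_{l,l'}|\lambda_l\lambda_{l'}|\sqrt{\frac{\upsilon_l\wedge\upsilon_{l'}}{\upsilon_l\vee\upsilon_{l'}}}\le C\gamma. \tag{S4}$$
The last step holds because each row of the matrix of square roots sums to at most $C\gamma$.

(a) For $\mathcal M$ and $\mathcal T_m$, use Lemma S1. For $\mathcal E_K$, widen the strips by a factor $3/2$ and restrict $t$ to a grid of mesh $4^{-K}\ell_j(V)$. This leaves at most $C4^K$ pairs $(j,t)$.

For one such pair, let $T^2$ be the average over $k$ in the definition of $\mathcal E_K$. Lemma S1 gives $ET^2\le C$. By duality, $T$ is the supremum in (S1) over functions $K^{-1/2}g$ with $\upsilon_k=4^{-k}|V|$. Thus $\sigma^2\le C/K$ by (S4), and $b\le C_K|V|^{-1/2}$.

Apply (S1) at level $2K+z$ and take a union bound. This gives
$$P\big\{\mathcal E_K^{1/2}>C+C\sqrt z+C_K(1+z)/\sqrt n\big\}\le Ce^{-z}.$$
Integrating proves (a).

(b) Put $T^2=\sum_i\mathcal S(V_i)$, so that $ET^2\le Cq$ by (a). For $\mathcal E_K$, the variable $T$ is a supremum over functions $K^{-1/2}g$ with $\upsilon_{i,k}=4^{-k}|V_i|$. The chain condition gives $\gamma\le CK$, hence $\sigma^2\le C$. For $\mathcal M$ and $\mathcal T_m$, take $\upsilon_i=|V_i|$, which again gives $\sigma^2\le C$.

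In all cases $b\le C_{K,m}(\min_i|V_i|)^{-1/2}$. Now (S1) at level $zq$ proves the claim. ∎

### S3. Roughness at a Guessed Threshold

By (P3), we can generate each outcome by first tossing an independent coin with success probability $\kappa$. On success we draw $Y_i$ from $Q$, and otherwise from the remaining part of its conditional law. By (D1), the coins can be taken independent of $(X^N,Z^N,\xi^N)$.

Call a unit *free* if it is unsampled and its coin succeeded. Let $\mathcal G$ contain the frame, the sample indicators, the coins, the estimator's random numbers and the outcomes of all non-free units. Observable quantities are $\mathcal G$-measurable. Given $\mathcal G$, the free outcomes are i.i.d. with law $Q$.

Divide every side of $V$ into $4^{K+2}$ equal parts. Call $V$ *$K$-stocked* if each resulting box $B$ contains at least $\kappa^3N|B|/2$ free units. For deterministic $V$,
$$P(V\text{ is not }K\text{-stocked})\le C_K/(N|V|). \tag{S5}$$
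Indeed, the number of successful coins in $B$ is binomial with mean at least $\kappa^2N|B|$. Apply Chebyshev's inequality to this number, and then, using (U1) and (U2), to the number of those units that are unsampled.

**Lemma S4.** *Fix $\Lambda,\Theta\ge1$, $a\in\mathcal H$ and $\varepsilon>0$. For every sufficiently large even $K$ there is $n_0$ such that, for any observable $V,j,\hat t$, the following holds outside an event of probability at most $\varepsilon$.*

*Suppose that $N|V|\ge n_0$, that $V$ is $K$-stocked and that $\mathcal E_K(V)\le\Theta$. Consider*

- *any $t$ with $|t-\hat t|\le4^{-K-1}\ell_j(V)$;*
- *any box $R$ in the other coordinates, contained in the cross-section of $V$, whose sides are at least $1/\Lambda$ times those of $V$;*
- *either side of $t$ on which $V$ extends at least $2^{-K}\ell_j(V)$.*

*Then for some $s=4^{-k}$ with $K/2<k\le K$, the box $S$ with cross-section $R$ and width $s\ell_j(V)$, adjacent to $t$ on that side, satisfies*
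$$\|\mathbb G(S)-\sqrt s\,(0,a)\|\le(\sqrt{8\Theta}+5)\sqrt s. \tag{S6}$$

*Proof.* Rescale $V$ to the unit cube, and project $\hat t$ onto its $j$th side if necessary. Choose an integer $k_0$ with $4^{k_0}\ge2\Lambda$. Every permitted $R$ contains a cube $R_0$ of the grid of mesh $4^{-k_0}$. There are finitely many such cubes and two sides. It therefore suffices to treat one $R_0$ and the right-hand side, with failure probability tending to zero as $K\to\infty$.

*Step 1 (fresh noise).* For $K/2<k\le K$, define the zone
$$Z_k=R_0\times(\hat t+4^{-k}/2,\ \hat t+3\cdot4^{-k}/4).$$
Every box $S$ of width $4^{-k}$ in the statement, with $R\supset R_0$, contains $Z_k$ and lies in the strip $V^k_{j,\hat t}$. That strip misses $Z_l$ for all $l<k$.

Work on the $\mathcal G$-measurable event that $V$ is stocked, $n\ge n_0$ and all zones lie in $V$. The zone $Z_k$ contains at least $c_\Lambda n4^{-k}$ free units, for a constant $c_\Lambda\in(0,1]$. Let $J_k$ be the first $\lfloor c_\Lambda n4^{-k}\rfloor$ of them, and put
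$$\zeta_k=2^kn^{-1/2}\sum_{i\in J_k}(\Phi_i-E_Q\Phi).$$
Given $\mathcal G$, the $\zeta_k$ are independent, with $E\|\zeta_k\|^2\le1$.

As $n\to\infty$, each $\zeta_k$ converges in law to a centred Gaussian with covariance $c_\Lambda\operatorname{Cov}_Q(\Phi)$. This covariance is injective. Indeed, if $\langle e,\Phi\rangle$ is $Q$-a.s. constant, then it is constant on $\mathcal Y$ by continuity, so $e=0$. The Gaussian therefore has full support. Hence there is $\beta>0$, independent of $K$, such that for $n_0$ large,
$$P(\|\zeta_k-a\|<1\mid\mathcal G)\ge\beta.$$

*Step 2 (many scales have bounded background).* Define
$$T_k=\sup\{\|2^k\mathbb G(B)-(0,\zeta_k)\|:\ Z_k\subset B\subset V^k_{j,\hat t}\}.$$
If $\mathcal E_K(V)\le\Theta$, at most $K/8$ indices have $4^k\sup_{B\subset V^k_{j,\hat t}}\|\mathbb G(B)\|^2>8\Theta$.

Also $P(\|\zeta_k\|>4\mid\mathcal G)\le1/16$. By Chebyshev's inequality, outside an event of probability $C/K$ at most $K/8$ indices have $\|\zeta_k\|>4$. Thus at least $K/4$ indices in $(K/2,K]$ satisfy $T_k\le\sqrt{8\Theta}+4$.

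*Step 3 (independent trials).* The variable $T_k$ does not depend on the outcomes in $J_k$, because their contribution has been subtracted. It does not depend on the outcomes in $J_l$ for $l<k$, because the strip misses those units.

First reveal all outcomes outside the sets $J_k$, and then reveal $J_K,J_{K-1},\dots$ in turn. Each $T_k$ is known before $\zeta_k$ is revealed. The probability that at least $K/4$ indices have $T_k\le\sqrt{8\Theta}+4$, while none of them has $\|\zeta_k-a\|<1$, is therefore at most $(1-\beta)^{K/4}$. An index with both properties gives (S6). ∎

### S4. Proofs of the General Lower Bounds

Given $\Theta,K_1\le K_2$ and $m$, call $V$ *good* if it is $K_2$-stocked, and hence $K_1$-stocked, and
$$\max\{\mathcal M(V),\mathcal E_{K_1}(V),\mathcal E_{K_2}(V),\mathcal T_m(V)\}\le\Theta.$$

**Proposition S5.** *Given $\Lambda,\Theta\ge1$ and $\varepsilon>0$, there are $K_1,K_2,m,n_0$ and $\delta>0$ with the following property. For any observable $V,j,\hat t$, the probability is at most $\varepsilon$ that $V$ is good, $N|V|\ge n_0$, and some greedy cut $(A,j,t)$ satisfies*
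$$A\subset V,\quad|A|\ge|V|/\Lambda,\quad\operatorname{snr}(A,j)\le\Lambda,\quad|t-\hat t|\le\delta\ell_j(V).$$

*Proof.* Write $C_*$ for constants that may depend on $\Lambda$ and $\Theta$, but not on $K_1,K_2,m$ or the vectors $a$ chosen below. We choose $n_0$ last.

*Step 1 (a consequence of optimality).* Suppose that $V$ is good and such a cut exists. Then $|N_B-NP(X\in B)|\le\sqrt{\Theta n}$ for all boxes $B\subset V$, so $N_A\ge n/C_*$. By (S3), $\|\bar\Phi_A-\mu(A)\|\le C_*/\sqrt n$. The bound on $\operatorname{snr}$ then gives
$$\|\mu(S)-\bar\Phi_A\|\le C_*/\sqrt n\qquad\text{for every }j\text{-slab }S\text{ of }A. \tag{S7}$$

Let $B$ be the child with fewer units, and $B'$ the other child. Move the threshold into $B'$ by $s\ell_j(V)$, transferring a slab $S$ to $B$. There is $s_0>0$, independent of the later choices, such that for each fixed $s\le s_0$ and large $n$ the slab fits inside $B'$, $N_S\le2ns/\kappa$, and the new threshold is admissible. Put
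$$F=n^{-1/2}\sum_{X_i\in B}(\Phi_i-\bar\Phi_A),\qquad g=n^{-1/2}\sum_{X_i\in S}(\Phi_i-\bar\Phi_A).$$
By (S3) and (S7),
$$\|F\|+\|g\|\le C_*,\qquad\|g-G(S)+\bar\Phi_AG^0(S)\|\le C_*s. \tag{S8}$$

The score (1) equals $n\|F\|^2/(N_BN_{B'})$. Since the move cannot increase it, $\|F+g\|^2\le(1+N_S/N_B)\|F\|^2$. As $N_B\ge\alpha N_A$, this gives
$$2\langle F,g\rangle+\|g\|^2\le C_*s. \tag{S9}$$
On the other hand, whenever (S6) holds for a vector $a$, (S8) yields
$$\|g-\sqrt s\,a\|\le C_*\sqrt s. \tag{S10}$$

*Step 2 ($F$ has small leading coordinates).* Choose $a_0\in\mathcal H$ of large norm. Apply Lemma S4 to $a_0$, with failure probability $\varepsilon/2$ and with $K_1$ so large that $2^{-K_1}\le s_0$. Put $s_*=4^{-K_1}$, and choose $m$ with $\Theta\tau_m\le s_*^2$.

Suppose that $\|\Pi_mF\|\le s_*$. Jensen's inequality gives $\|(I-\Pi_m)\mu(A)\|\le\sqrt{\tau_m}$. For the width $s\ge s_*$ supplied by the lemma, (S8) therefore implies
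$$\|(I-\Pi_m)g\|\le\sqrt{\Theta\tau_m}+(\sqrt{\tau_m}+C_*/\sqrt n)\sqrt\Theta+C_*s\le C_*s.$$
Consequently,
$$|\langle F,g\rangle|\le s_*\|g\|+\|F\|\,\|(I-\Pi_m)g\|\le C_*s,$$
and (S9) gives $\|g\|\le C_*\sqrt s$. This contradicts (S10) if $\|a_0\|$ was chosen large enough.

*Step 3 ($F$ has a non-negligible leading coordinate).* Apply Lemma S4 to the vectors $\pm\lambda e_l$, $l\le m$, with a common $K_2\ge K_1$ and total failure probability $\varepsilon/2$.

If $\|\Pi_mF\|>s_*$, one of these vectors has inner product at least $\lambda s_*/\sqrt m$ with $F$. For the corresponding width $s$, (S10) gives
$$\langle F,g\rangle\ge(\lambda s_*/\sqrt m-C_*)\sqrt s.$$
This contradicts (S9) if $\lambda$ was chosen large enough.

Taking $\delta=4^{-K_2-1}$ completes the proof. ∎

**Proof of Theorem 2.** By Lemma S3(a), Markov's inequality and (S5), the window $V_N$ fails to be good with probability at most $C/\Theta+o(1)$. Here $C$ does not depend on $K_1,K_2$ or $m$. Proposition S5 bounds the limit superior of the probability in question by $C/\Theta+\varepsilon$. Let $\Theta\to\infty$ and $\varepsilon\to0$. ∎

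**Proof of Theorem 3.** Write $x=x_N$. For a vector $r$ of nonnegative integers, put
$$V_r=[0,1]^p\cap\prod_j(x_j-2^{-r_j},\,x_j+2^{-r_j}].$$
To a cell $A\ni x$, assign the vector $r(A)$ defined by $2^{-r_j-1}<\ell_j(A)\le2^{-r_j}$. Then $A\subset V_{r(A)}$ and $|V_{r(A)}|\le4^p|A|$. There are at most $C(\log N)^p$ windows $V_r$ of volume at least $1/N$.

Work on the event (S2), and retain only the depths in the given block for which $N|A_{d+1}|\ge(\log N)^{p+2}$. These form an initial segment of the block. Counts are comparable to volumes for these cells, so balance gives
$$|A_{d+1}|\ge c|A_d|,\qquad|A_{d+i}|\le C(1-\alpha)^i|A_d|.$$
Their windows thus form a chain, and $r(A_d)$ changes by a bounded amount at each step. The number of possible chains is at most $C(\log N)^pC^q\le e^{Cq}$.

Apply Lemma S3(b) with $z$ a large constant, and take a union bound over the chains. With probability tending to one, each of the four statistics in the definition of a good window has sum at most $Cq$ along the realized chain. By (S5), all windows $V_r$ with $N|V_r|\ge(\log N)^{p+2}$ are stocked with probability $1-O((\log N)^{-2})$. Hence, with probability tending to one, at most $Cq/\Theta$ retained depths have a window that is not good.

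Now fix $d$. Suppose that $E_d$ holds and $\Delta(\hat L_d,A_{d+1})\le\delta_N$. The box from Lemma S2 determines $r(A_d)$ up to boundedly many possibilities. One of its $2p$ faces approximates the threshold to relative accuracy $C\delta_N$.

Apply Proposition S5 to each of these boundedly many observable choices of window, coordinate and threshold, with $\Lambda$ replaced by $\max(\Lambda,4^p)$. The average in the theorem is then at most $C/\Theta+C\varepsilon+o(1)$, which proves the claim. ∎

**Proof of Corollary 4.** Let $V_N$ be the cube of half-side $\Gamma k_N$ centred at $x$, intersected with $[0,1]^p$. By Lemma S1, uniformly over boxes $B\subset V_N$,
$$N_B=NP(X\in B)+o_p(Nk_N^p).$$

Consider case 1. If the parent of $L(x)$ left $V_N$, it would contain a sub-box of $V_N$ with volume at least $(\Gamma-1)|L(x)|$. For large fixed $\Gamma$, that box has more than $N_{L(x)}/\alpha$ units with probability tending to one, contradicting balance. So the parent lies in $V_N$ with probability tending to one. It has volume comparable to $|V_N|$, and its strength is $O(Nk_N^{p+2})=O(1)$.

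In case 2, the specified ancestor lies in $V_N$ with arbitrarily high probability when $\Gamma$ is large. Its volume is comparable to $|V_N|$, and its strength is zero.

In both cases, the threshold in question is a face of $L(x)$. Apply Theorem 2 to the $2p$ faces supplied by Lemma S2. ∎

### S5. Proof of the Optimal Rate

Constants may now also depend on the vectors $v_j$ and on $q_0$. We condition on $x$, and all bounds are uniform in $x$.

Under (3), the super-population score for cutting a box $A$ along $j$ at $t$ is
$$\tfrac14\|v_j\|^2\big\{\ell_j(A)^2/4-(t-\operatorname{mid}_j(A))^2\big\}. \tag{S11}$$
The super-population tree therefore bisects the side that maximizes $\|v_j\|\ell_j$. By (3), the best coordinate beats the others by a fixed factor at every node. Its depth-$d$ cell $A_d^\circ\ni x$ has all sides of order $h_d=2^{-d/p}$. Put
$$\rho_d=(Nh_d^{p+2})^{-1/3},\qquad w_d=\rho_dh_d.$$
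Then $w_{d+1}/w_d=2^{(p-1)/(3p)}>1$, since $p\ge2$.

**Lemma S6.** *Consider the census tree or the SDRF tree. Suppose that $\Gamma\ge1$ and $\Gamma\rho_D\le c$. With probability at least $1-C\Gamma^{-3}$, the following holds along the path with the same left and right choices as $A_D^\circ$. Each cut uses the same coordinate as in the super-population tree, and for all $d\le D$ the depth-$d$ cell has its faces within $\Gamma w_D$ of those of $A_d^\circ$.*

*Proof.* We first treat weights $W_i\ge0$ such that the weighted units are i.i.d., $E[W\mid X,Y]=1$ and $E[W^2\mid X,Y]\le C$. This includes the census. Fix $\eta\in(0,1/2)$ with $1+\eta<2^{(p-1)/(3p)}$.

*Step 1 (one cut).* Let $w_d\le r\le ch_d$. We claim that, with probability at least $1-C(w_d/r)^3$, every box $A$ whose faces are within $r$ of those of $A_d^\circ$ is cut along the super-population coordinate $j$, within $\eta r$ of its own midpoint.

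Let $V$ be $A_d^\circ$ enlarged by $h_d$ on every side and intersected with the unit cube. Put $\bar r=r/h_d$ and
$$\hat m(B)=\frac1{Nh_d^p}\sum_{X_i\in B}W_i\Big(1,\frac{\Phi_i-\mu(x)}{h_d}\Big),\qquad m(B)=E\hat m(B),\qquad\Xi=\hat m-m.$$
Lemma S1 gives $E\sup_{B\subset B_0}\|\Xi(B)\|^2\le C\rho_d^3|B_0|/h_d^p$.

Fix a small $\epsilon>0$, and put $z_i=2^i\bar r$ for $i\ge0$. Consider the bounds

- $\|\Xi(B)\|\le\epsilon\bar r$ for all $B\subset V$;
- $\|\Xi(B)\|\le\epsilon z_i^2$ for all $i$ and all $B\subset V$ lying within distance $2z_ih_d$ of the super-population cut.

By Markov's inequality, one of them fails with probability at most
$$C_\epsilon\Big\{\rho_d^3/\bar r^2+\sum_i\rho_d^3/z_i^3\Big\}\le C_\epsilon(w_d/r)^3.$$
Assume that they all hold.

The weighted score divided by $h_d^2$ is $\Psi(\hat m(B),\hat m(B'))$, where $B,B'$ are the children and
$$\Psi((a,y),(a',y'))=\frac{aa'}{(a+a')^2}\,\|y/a-y'/a'\|^2.$$
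By the first bound, the midpoint is admissible, and every admissible cut has $a,a'\in[c,C]$ and $\|y\|,\|y'\|\le C$. On this convex region, $\Psi$ has bounded first and second derivatives. The first bound and the gap between coordinates therefore force the choice of $j$.

Now take a threshold at distance $zh_d$ from the midpoint of $A$, with $z\ge\eta\bar r$. Let $S$ be the slab between them. Let $z_i$ be the smallest of the numbers above with $z_i\ge z$, so that $z_i\le z/\eta$.

By (S11), the normalized population score at this threshold is lower than at the midpoint by $\|v_j\|^2z^2/4$. The weighted difference of scores differs from the population difference by at most
$$C\Big\{\|\Xi(S)\|+z\sup_{B\subset V}\|\Xi(B)\|\Big\}\le C\epsilon(z_i^2+z\bar r)\le C\epsilon z^2/\eta^2.$$
For small $\epsilon$, this threshold loses to the midpoint. The claim follows.

*Step 2 (induction).* Put $r_d=\Gamma w_D(1+\eta)^{d-D}$. Then $w_d\le r_d\le ch_d$, and $w_d/r_d\le\Gamma^{-1}\gamma^{D-d}$ for a constant $\gamma<1$.

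If the faces at depth $d$ have error at most $r_d$, so does the midpoint. By Step 1, the faces at depth $d+1$ then have error at most $(1+\eta)r_d=r_{d+1}$. The failure probabilities sum to at most $C\Gamma^{-3}$.

*Step 3 (pseudo-population multipliers).* Steps 1 and 2 apply to the SDRF weights if the $n_i^*$ are i.i.d. Poisson(1). It remains to compare the actual multipliers with these.

Let $n_s$ be the sample size, $\tilde N=\sum_{\xi_i=1}\pi_i^{-1}$, $\hat N=\lfloor\tilde N\rfloor$ and $\lambda=\hat N/\tilde N$. In ZMK's Poisson scheme, the multipliers are the counts from $\hat N$ independent trials. Each trial lands on each sampled unit with probability $1/\tilde N$, and otherwise lands nowhere.

Equivalently, the multipliers are independent Poisson($\lambda$) variables, conditioned so that their sum plus an independent Poisson remainder equals $\hat N$. The remainder has mean $\hat N-\lambda n_s\ge\kappa\hat N$. Its largest point probability is therefore at most $C/\sqrt{\hat N}$, while the conditioning event has probability at least $c/\sqrt{\hat N}$. So conditioning multiplies probabilities by at most $C$.

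Finally, replacing Poisson(1) by Poisson($\lambda$) multiplies probabilities by at most $e^{n_s(1-\lambda)}\le e$. The failure bound therefore transfers to the actual multipliers. ∎

**Proof of Theorem 5.** Write $w=w_D$.

*Upper bound.* A uniform $x$ is within $\Gamma w$ of the boundary of $A_D^\circ$ with probability at most $C\Gamma\rho$. Outside this event and those excluded in Lemma S6, both leaves have their faces within $\Gamma w$ of those of $A_D^\circ$. Their relative error is then at most $C\Gamma\rho$, which proves part 1.

*Lower bound when $\rho\asymp1$.* Fix a large $\Gamma$. Choose a fixed $d_0$ for which $\Gamma\rho_{D-d_0}$ is small, and apply Lemma S6 at depth $D-d_0$. With arbitrarily high probability, the census cell containing $x$ at that depth is comparable to a box that is deterministic given $x$.

By balance and Lemma S1, its descendants down to depth $D$ have comparable volume. Their strengths are bounded, since $Nh^{p+2}\asymp1$. Lemma S2 and Theorem 2 give the result.

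*Lower bound when $\rho\to0$.* Let $j$ and $t^\circ$ be the coordinate and threshold of the last super-population cut. With probability at least $1-C\Gamma^{-3}-o(1)$, the last census cut $(A,j,t)$ has $|t-t^\circ|\le\Gamma w$, and the faces of $A$ are within $\Gamma w$ of those of $A_{D-1}^\circ$. Work on this event.

Let $V$ have $j$th side $(t^\circ-2\Gamma w,\,t^\circ+2\Gamma w]$. For its cross-section, take that of $A_{D-1}^\circ$ enlarged by $h$ and intersected with the unit cube. Then
$$n=N|V|\asymp\Gamma Nwh^{p-1}=\Gamma w^{-2}\to\infty.$$
By Lemma S2, an estimator with relative error at most $\delta_N\rho$ supplies an observable guess $\hat t$ with $|\hat t-t|=o(w)$.

Let $m_-$ and $m_+$ be the census means of $\Phi$ in the left and right children. By Lemma S1, they differ from the corresponding values of $\mu$ by $O_p((Nh^p)^{-1/2})=o_p(w)$. Hence, by (3),
$$e:=\frac{m_--m_+}{\|m_--m_+\|}=e_0+o_p(1),\qquad e_0=-\frac{v_j}{\|v_j\|}.$$
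With $\theta=(m_-+m_+)/2$, it also follows that $\|\mu(S)-\theta\|\le C\Gamma w$ for every $j$-slab $S$ of $A$ inside $V$, with probability tending to one.

Let $S$ be the slab of width $s\ell_j(V)$ immediately to the right of $t$, where $s\le1/4$. With probability tending to one, transferring any such slab to the left child is admissible. Maximizing (1) is equivalent to minimizing the within-child sum of squares. The transfer therefore cannot lower that sum with the centres $m_-$ and $m_+$ held fixed, which means that
$$\Big\langle e,\sum_{X_i\in S}(\Phi_i-\theta)\Big\rangle\le0.$$
By (S3), this implies
$$\langle e,\ G(S)-\theta G^0(S)\rangle\le C_\Gamma s. \tag{S12}$$

Fix $\Theta$, and apply Lemma S4 with $a=\lambda e_0$. For $\lambda$ large in terms of $\Gamma$ and $\Theta$, the resulting slab violates (S12). By Lemma S3(a) and (S5), the hypotheses of Lemma S4 fail with probability at most $C/\Theta+o(1)$.

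The success probability thus has limit superior at most $C\Gamma^{-3}+C/\Theta+\varepsilon$. Letting $\Gamma,\Theta\to\infty$ and $\varepsilon\to0$ proves part 2. ∎
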